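# Sharp Limits on Cross-Fitting when Predictions are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-fitting turns predictions of outcomes into unbiased estimates of an average treatment effect. Spiess (2024) shows that two folds with posterior-mean predictions are minimax optimal over priors with bounded covariance, and leaves the case of more folds unresolved. In this article, I determine how far that guarantee extends when treatment is assigned independently and mean-squared error is averaged over the investigator's own prior. First, I construct a sequence of priors on binary outcomes for which the leave-one-out estimator with posterior-mean predictions is inconsistent. Second, for real-valued outcomes, I show that a fixed plan for averaging such predictions is minimax optimal if and only if an index of overlap between its training sets is at most two. The largest share of the data on which a minimax plan can train tends to $2^{-1/3}\approx 79\%$. Third, I show that $K$ fixed folds of equal size inflate worst-case risk by exactly $K^2/(4(K-1))$, in finite samples if the treatment probability is one half and in the limit otherwise. In large samples, the guarantee holds for at most two fixed folds, three folds drawn once at random, and four folds drawn repeatedly.

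*Keywords:* randomized experiments, regression adjustments, cross-fitting, leave-one-out estimation, minimax risk, pre-analysis plans.

## Introduction

A good prediction need not be a good regression adjustment. Suppose that an investigator subtracts from each outcome in an experiment a prediction computed from other units. Her estimate of the average treatment effect is then unbiased, and training on more units improves her predictions. But larger training sets also overlap more, so that the errors of different units may stop averaging out. It is known that erratic learning algorithms can cause this problem. This article asks whether it persists when the investigator has the correct prior and makes the best possible predictions.

The question comes from Spiess (2024), who studies how a designer should constrain an investigator with misaligned preferences. He finds that unbiasedness is a minimax optimal constraint, and proposes to implement it by using posterior means as adjustments. His Propositions 3 and B.1 show that these adjustments attain the minimax risk under sequential access to the data and under cross-fitting with two folds. For $K\ge3$ folds, his proof yields only a bound of $K-1$ times the minimax risk. I describe this setting in Section 1.

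First, in Section 2, I show that optimal predictions can make an estimator inconsistent. The example has binary outcomes and a prior that depends on the sample size. When treatment has no effect on anyone, the leave-one-out estimate is close to $\pm1/2$ about two thirds of the time. Without the adjustments, its error would be of order $n^{-1/2}$.

Second, in Section 3, I characterize the plans for which such harm is impossible. I consider all fixed ways of averaging posterior means over training sets. With real-valued outcomes, a plan is minimax optimal exactly when its overlap index is at most two. Both of Spiess's plans meet this condition, and three fixed folds do not. The condition allows the training share to be raised from his one half to $2^{-1/3}$, and asymptotically no further.

Third, in Section 4, I compute the worst-case risk of $K$-fold cross-fitting, for fixed folds and for any number of random partitions. The formulas are exact in the large-sample limit. For fixed folds of equal size and treatment probability one half, they are exact at every sample size.

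These results relate to a literature that links the precision of adjusted estimators to prediction error (Wager et al., 2016; Wu and Gagnon-Bartsch, 2018; Chernozhukov et al., 2018). Lin (2013) and Cohen and Fogarty (2024) give adjustments that do no harm asymptotically. Jiang et al. (2025) find covariances between folds that persist in high dimensions. Velez (2026) justifies many folds under accuracy and stability conditions. My example shows that Bayes optimality cannot replace such conditions.

The closest technical work is on cross-validation, where unstable learners have long been known to defeat leave-one-out estimates (Kearns and Ron, 1999). Pintelas (2026) and Du et al. (2026) find the largest factor by which an arbitrary learner can inflate the variance of cross-validation above its nominal value. The constants $K$ and $c_K(R)$ below are theirs. The inequality behind them is of the type in Hoeffding (1948) and Madiman and Barron (2007), and I use it too. Their extremal learners, however, are not required to predict optimally. I add a restriction that optimality places on prediction errors, and construct priors whose posterior means attain the resulting bound. The construction borrows secret sharing and conditional disclosure from cryptography (Shamir, 1979; Gertner et al., 2000).

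## 1 Setup

### 1.1 Experiment and Adjustments

There are $n\ge2$ units with potential outcomes $\theta=(y_i(1),y_i(0))_{i=1}^n\in\mathbb R^{2n}$. The target is $\tau_\theta=\frac1n\sum_i(y_i(1)-y_i(0))$.

**Assumption 1** (Independent treatment and correct prior)**.** *The potential outcomes are drawn from a prior $\pi$ with finite second moments, which the investigator knows. Independently of $\theta$, treatments $d_i\in\{0,1\}$ are iid with known probability $p=\mathrm P(d_i=1)\in(0,1)$.*

The observed outcomes are $y_i=y_i(d_i)$, and $z_T=(y_j,d_j)_{j\in T}$ denotes the data from a set $T\subseteq[n]=\{1,\dots,n\}$. Any covariates are conditioned on and absorbed into the prior. Write

$$\chi_i=\frac{d_i-p}{\sqrt{p(1-p)}},\qquad \chi_S=\prod_{i\in S}\chi_i,\qquad \phi_i^*=(1-p)y_i(1)+py_i(0).$$

For adjustments $\phi_i$ that do not use the data of unit $i$, consider the unbiased estimator

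$$\hat\tau=\frac1n\sum_{i=1}^n\frac{d_i-p}{p(1-p)}(y_i-\phi_i)=\tau_\theta+\frac{1}{n\sqrt{p(1-p)}}\sum_{i=1}^n\chi_i(\phi_i^*-\phi_i).\tag{1}$$

The second equality follows by checking the cases $d_i=1$ and $d_i=0$. It suggests choosing $\phi_i$ to predict $\phi_i^*$.

### 1.2 Prediction Plans

**Definition 1** (Prediction plan)**.** *A fixed plan $w$ consists of weights $w_{i,T}\ge0$ for $i\in[n]$ and $T\subseteq[n]\setminus i$, with $\sum_Tw_{i,T}=1$ for each $i$. Its adjustments are*

$$\phi_i=\sum_Tw_{i,T}\,\mathrm E_\pi[\phi_i^*\mid z_T].$$

*A random plan draws $w$ independently of $(\theta,d)$. The risk of a plan is $r_\pi(w)=\mathrm E[(\hat\tau-\tau_\theta)^2]$, averaged over the prior, the treatments, and any randomness in $w$.*

The leave-one-out plan puts all weight on $T=[n]\setminus i$. Cross-fitting puts it on the units outside the fold of $i$, and sequential access on the folds that precede it. Fractional weights describe averaging over several splits. Weight on $T=\emptyset$ shrinks the prediction towards its prior mean.

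### 1.3 Benchmarks

I compare a plan with two benchmarks. The first is the risk from adjusting by prior means and learning nothing from the sample,

$$r_\pi^0=\frac{1}{n^2p(1-p)}\sum_{i=1}^n\operatorname{Var}_\pi(\phi_i^*).$$

The second is the value of the designer's problem. Fix $\varsigma^2>0$ and let $\Delta$ be the finitely supported priors for which $\operatorname{Var}_\pi(\theta)$ has spectral norm at most $\varsigma^2$. Spiess (2024, Proposition 2 and its proof) shows that the lowest risk a designer can guarantee over $\Delta$, against an investigator with an arbitrary quadratic target, is

$$V=\frac{\nu\varsigma^2}{np(1-p)},\qquad \nu=p^2+(1-p)^2.$$

I use his result only to interpret $V$. Define

$$M(w)=\sup_{\pi\in\Delta}\frac{r_\pi(w)}{V},\qquad \Lambda(w)=\sup_{\pi:\,r_\pi^0>0}\frac{r_\pi(w)}{r_\pi^0}.$$

A plan is *minimax optimal* if $M(w)=1$ and *harmless* if $\Lambda(w)=1$. Since $r_\pi^0\le V$ on $\Delta$, we have $M\le\Lambda$. Priors that are independent across units give $M\ge1$.

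Upper bounds below are proved for $\Lambda$ and lower bounds on $M$ use finite support, so the theorems also hold if $\Delta$ allows infinite support. Moreover, each prior in $\Delta$ arises in Spiess's sampling model. To see this, let the population be uniform on the triples $(y_j(1),y_j(0),j)$ and condition on the covariates $(1,\dots,n)$.

## 2 An Inconsistent Leave-One-Out Estimator

Let $u$ be uniform on the vectors in $\{-1,1\}^n$ whose sum is divisible by three, and let $s$ be an independent fair sign. Define the prior $\pi_n$ by

$$y_i(1)=u_i,\qquad y_i(0)=s\,u_i.\tag{2}$$

The investigator thus entertains two models. Either treatment changes nothing, or it reverses every outcome.

**Theorem 1** (Inconsistency with optimal predictions)**.** *Fix $p\in(0,1)$ and use the leave-one-out plan.*

1. *The priors $\pi_n$ satisfy $\|\operatorname{Var}_{\pi_n}(\theta)\|_2\to1$. Conditional on $s=1$, where $\tau_\theta=0$, the estimator converges in distribution to the uniform distribution on $\{-\frac12,0,\frac12\}$. Hence $\liminf_n r_{\pi_n}(w)\ge\frac1{12}$.*
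2. *The same limit and risk bound hold under iid sampling, for a sequence of priors over populations with binary outcomes and a discrete covariate. Here $\phi_i$ is the posterior mean of $\phi_i^*$ given the covariate of unit $i$ and all data from the other units. The bound holds for both the sample and the population average effect.*

The mechanism is a specification search carried out by Bayes' rule. Take $p=\frac12$ and suppose that there is no effect. The true model predicts every left-out outcome perfectly, while the false model predicts zero. Whether the other units rule out the false model depends on the treatment–control contrast among them, which is the full-sample contrast minus the contribution of unit $i$.

For about two thirds of assignments, the false model is therefore ruled out precisely when the left-out contribution has one particular sign. The adjustments remove all contributions of that sign and only halve the others. The estimator remains unbiased because either sign can be selected.

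The usual standard error, computed from the bounded summands in (1), is still $O(n^{-1/2})$. So when there is no effect, an investigator with the designer's preferences and the correct prior reports a significant one with probability at least $\frac23-o(1)$.

## 3 Minimax Optimal Plans

Having seen that optimal predictions can do harm, I now identify the plans under which they never do.

### 3.1 Characterization by Overlap

For a nonempty group $S$ of units, count the members that train on all the other members, using the weights of the plan.

**Definition 2** (Overlap)**.** *The overlap of a fixed plan is*

$$\kappa(w)=\max_{\emptyset\ne S\subseteq[n]}\kappa_S(w),\qquad \kappa_S(w)=\sum_{i\in S}\ \sum_{T\supseteq S\setminus i}w_{i,T}.$$

Groups with one member have $\kappa_S=1$. Write

$$\Psi(\kappa)=\begin{cases}1,&1\le\kappa\le2,\\[2pt] \dfrac{\kappa^2}{4(\kappa-1)},&\kappa\ge2.\end{cases}$$

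**Theorem 2** (Overlap two is the threshold)**.** *Under Assumption 1, every fixed plan satisfies $\Lambda(w)\le\Psi(\kappa(w))$. For every $n$ and $p$, the following are equivalent:*

1. *The plan is minimax optimal.*
2. *The plan is harmless.*
3. $\kappa(w)\le2$.

To understand the threshold, consider a weak prediction with variance $t$. Because it is a conditional expectation, its covariance with the predicted quantity is also $t$. Subtracting it therefore lowers squared error by $2t$ through the cross term, and adds $t$ through its own variance. Overlap leaves the gain unchanged but can multiply the cost by $\kappa$. The main step of the proof is to find a prior whose posterior means incur this full cost.

**Corollary 1** (Single splits and shrinkage)**.**

1. *A fixed plan with one training set per unit is minimax optimal if and only if there are no three units each of which trains on the other two.*
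2. *Take $K\ge2$ fixed nonempty folds, and give weight $\lambda\in[0,1]$ to the cross-fitted posterior mean and $1-\lambda$ to the prior mean. This plan is minimax optimal if and only if $\lambda\le2/K$.*

Sequential access and two-fold cross-fitting contain no such triple, while cross-fitting with three or more folds does. Shrinkage restores the guarantee, but for leave-one-out estimation it permits a weight of only $2/n$ on the prediction.

### 3.2 The Largest Training Share

Averaging over splits lowers the overlap without making training sets smaller. Write $\bar t(w)=\frac1n\sum_{i,T}\mathrm E[w_{i,T}]\,|T|$ for the average size of a training set.

**Corollary 2** (Largest training share)**.** *Let $n\ge4$. Every minimax optimal plan, fixed or random, has*

$$\bar t(w)\le 2^{-1/3}(n-2)+2.$$

*The plan that averages over training sets containing each other unit independently with probability $2^{-1/3}$ is minimax optimal, and has $\bar t(w)=2^{-1/3}(n-1)$.*

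## 4 Worst-Case Risk of Cross-Fitting

I now compute how much is lost beyond the threshold.

### 4.1 Fixed Folds

**Theorem 3** (Worst case for fixed folds)**.** *Under Assumption 1, let $w$ be cross-fitting with $K\ge2$ fixed folds of equal size. If $p=\frac12$, then*

$$M(w)=\Lambda(w)=\frac{K^2}{4(K-1)}.$$

*For every $p$, this number bounds both ratios from above and is their limit as $n\to\infty$ with $K$ fixed.*

With $K=n$ and $p=\frac12$, the worst-case risk of the leave-one-out plan over $\Delta$ is exactly $n\varsigma^2/(2(n-1))$. The minimax risk is $2\varsigma^2/n$.

The priors in the proof store information in the fine digits of outcomes. Growth of order $K$ does not depend on this device. Divide the sample into blocks with one unit from each fold, and give each block an independent copy of the binary prior $\pi_K$. The block errors are independent with mean zero, so Theorem 1 gives risk at least $(\frac1{12}-o(1))K/n$ as $K\to\infty$. For the ratio $\Lambda$, even the exact constant is reached by predictions that are linear in the outcomes.

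**Proposition 1** (Gaussian priors)**.** *Let $p=\frac12$, and let each of $K\ge3$ fixed folds have at least $2(K-1)^2+1$ units. Then the supremum of $r_\pi(w)/r_\pi^0$ over Gaussian priors, possibly degenerate, is $K^2/(4(K-1))$.*

### 4.2 Random and Repeated Folds

A prior cannot be tailored to folds that are drawn at random. Suppose that each unit is assigned independently and uniformly to one of $K$ folds, and that the estimator is averaged over $R$ independent such partitions. The case $R=\infty$ denotes the average over all assignments to folds. With $0^0=1$, let

$$c_K(R)=\frac1R\left[1+(K-1)\Big(1-\frac1{K-1}\Big)^{K-2}\right]+\Big(1-\frac1R\Big)K\Big(1-\frac1K\Big)^{K-1}.$$

**Theorem 4** (Worst case for random folds)**.** *Under Assumption 1, fix $p$, $K\ge2$, and $R\in\{1,2,\dots,\infty\}$. Then $\Lambda(w)\le\Psi(c_K(R))$ for every $n$, and both $M(w)$ and $\Lambda(w)$ tend to $\Psi(c_K(R))$ as $n\to\infty$. The plan is minimax optimal at all sample sizes if and only if $K\le3$, or $K=4$ and $R\ge3$.*

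| Number of folds | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Fixed folds | 1 | 1.125 | 1.333 | 1.563 | 2.778 | 5.263 |
| Random folds, $R=1$ | 1 | 1 | 1.021 | 1.070 | 1.448 | 2.330 |
| Random folds, $R=\infty$ | 1 | 1 | 1 | 1.001 | 1.306 | 2.175 |

*Table 1: Worst-case risk relative to the minimax risk, in large samples.*

Five folds with many repetitions miss the guarantee by less than a tenth of a percent. Ten folds can cost thirty percent however often they are repeated.

## Conclusion

Asking an investigator for her best predictions is a minimax optimal way to delegate only when training sets overlap little. I have given the exact condition for fixed plans and the worst-case cost of violating it by cross-fitting. These findings concern posterior-mean adjustments. An investigator who minimizes variance over all unbiased estimators can always fall back on prior means, so Spiess's guarantee for that rule is unaffected.

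The examples are worst cases that vary with the sample size, and they do not say how often harm occurs in applications. I have not determined the exact constants for binary outcomes or for designs with a fixed number of treated units.

## Appendix

*Proof of Theorem 1.* Congruences are modulo three. To cover both parts, let $u$ be uniform subject to $\sum_iu_i\equiv\rho$ for a known residue $\rho$. Write $\epsilon_i=2d_i-1$ and $D=\sum_i\epsilon_iy_i$, and define $\sigma\in\{-1,0,1\}$ by $\sigma\equiv D-\rho$.

**The adjustments.** Suppose that the true sign is $s=1$, so that $y=u$. All admissible pairs $(u',s')$ have the same prior probability. The posterior given $z_{[n]\setminus i}$ is therefore uniform on the pairs that agree with these data.

For $s'=1$, the only such pair has $u'=u$, and gives $\phi_i^*=y_i$. For $s'=-1$, agreement requires $u_j'=\epsilon_jy_j$ for $j\ne i$, and hence $u_i'\equiv\epsilon_iy_i-\sigma$. This pair exists unless $\epsilon_iy_i=\sigma$, and gives $\phi_i^*=(1-2p)u_i'$. There are three cases:

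- If $\sigma=0$, then $u_i'=\epsilon_iy_i$ and $y_i-\phi_i=\frac12y_i(1-(1-2p)\epsilon_i)$.
- If $\epsilon_iy_i=\sigma$, then $y_i-\phi_i=0$.
- If $\epsilon_iy_i=-\sigma$, then $u_i'=\sigma$ and $y_i-\phi_i=\frac12(y_i-(1-2p)\sigma)=-\sigma(d_i-p)$.

Substituting into (1),

$$\hat\tau=\frac Dn\ \text{ if }\sigma=0,\qquad \hat\tau=-\frac\sigma n\sum_{i=1}^n\chi_i^2\,\mathbb 1\{\epsilon_iu_i=-\sigma\}\ \text{ if }\sigma=\pm1.$$

**The limit.** For iid fair signs $u_i$, the law of large numbers gives $D/n\to0$ and $\frac1n\sum_i\chi_i^2\mathbb 1\{\epsilon_iu_i=c\}\to\frac12$ in probability, for both $c=\pm1$. These limits survive conditioning on $\sum_iu_i\equiv\rho$, an event whose probability tends to $\frac13$.

For a primitive cube root of unity $\omega$,

$$\big|\mathrm E[\omega^D\mid u,s=1]\big|=(1-3p(1-p))^{n/2}\to0.$$

So $\sigma$ is asymptotically uniform, which gives the limit distribution. Since $\mathrm P(s=1)=\frac12$, the lower limit of the risk is at least $\frac12\cdot\frac23\cdot\frac14=\frac1{12}$.

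For $\rho=0$, the vectors $u$ and $su$ have mean zero and are uncorrelated with each other. Writing the indicator of the constraint as $\frac13\sum_{k=0}^2\omega^{k\sum_ju_j}$ shows that $\mathrm E[u_iu_j]=O(2^{-n})$ for $i\ne j$. Thus $\|\operatorname{Var}_{\pi_n}(\theta)\|_2=1+O(n2^{-n})$.

**Sampling.** Draw independent fair signs $s,u_1,\dots,u_N$ with $N=n^3$. Independently for each $n$-element set $X\subseteq[N]$, draw $(h_j^X)_{j\in X}$ uniformly from $\mathbb Z_3^X$ subject to $\sum_{j\in X}h_j^X\equiv\sum_{j\in X}u_j$. Give type $j$ the potential outcomes $(u_j,su_j)$ and the covariate $(j,(h_j^X)_{X\ni j})$. The population is uniform on the $N$ types, and the prior is the law of this population.

With probability tending to one, an iid sample consists of $n$ distinct types, forming a set $X$. For every $X'\ne X$, at least one of the $h_j^{X'}$ is unobserved, so the observed ones are independent uniform noise. The $h_j^X$ reveal only $\rho\equiv\sum_{j\in X}u_j$.

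Given the $n$ covariates, the sampled potential outcomes therefore have the distribution analyzed above. Each adjustment conditions on all $n$ covariates, so the same calculation applies. Both average effects are zero when $s=1$. □

The remaining proofs use the notation

$$e_{i,T}=\phi_i^*-\mathrm E_\pi[\phi_i^*\mid z_T],\qquad \bar e_{i,T}=\mathrm E[e_{i,T}\mid\theta],\qquad F=\sum_{i,T}w_{i,T}\chi_ie_{i,T}.$$

By (1), $r_\pi(w)=\mathrm E[F^2]/(n^2p(1-p))$. The first lemma is where the upper bounds use optimality of the predictions.

**Lemma 1** (Errors of optimal predictions)**.** *For all $i\notin T$ and $\kappa\ge1$,*

$$\mathrm E[\bar e_{i,T}^2]+\kappa\,\mathrm E[(e_{i,T}-\bar e_{i,T})^2]\le\Psi(\kappa)\operatorname{Var}_\pi(\phi_i^*).$$

*Proof.* Drop the subscripts. Let $v=\operatorname{Var}(\phi^*)$, which we may take to be positive, and let $x=\mathrm E[e^2]\in[0,v]$. The error is orthogonal to functions of $z_T$, and $\phi^*$ is a function of $\theta$. Hence

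$$x=\mathrm E[e(\phi^*-\mathrm E\phi^*)]=\mathrm E[\bar e(\phi^*-\mathrm E\phi^*)]\le\sqrt{v\,\mathrm E[\bar e^2]}.$$

The left side of the claim equals $\kappa x-(\kappa-1)\mathrm E[\bar e^2]$, which is thus at most $\kappa x-(\kappa-1)x^2/v$. The maximum of this expression over $x\in[0,v]$ is $\Psi(\kappa)v$. ■

The second lemma provides the priors for the lower bounds.

**Lemma 2** (Unfavorable priors)**.** *Choose numbers $a_S\ge0$ for the sets $S\subseteq[n]$ with $|S|\ge2$, and let $Q_{i,T}=1+\sum_{\emptyset\ne U\subseteq T}a_{U\cup i}\chi_U^2$. Every fixed or random plan satisfies*

$$M(w)\ge\frac1n\mathrm E\Bigg[\sum_i\chi_i^2\Big(\sum_T\frac{w_{i,T}}{Q_{i,T}}\Big)^2+\sum_{|S|\ge2}a_S\chi_S^2\Big(\sum_{i\in S}\sum_{T\supseteq S\setminus i}\frac{w_{i,T}}{Q_{i,T}}\Big)^2\Bigg].\tag{3}$$

*Proof.* **Signals.** Let $(u_i)_{i\in[n]}$ and $(\xi_S)_{|S|\ge2}$ be independent standard Normal variables. For each $S$ with $|S|\ge2$, each $i\in S$, and each possible assignment $\alpha\in\{0,1\}^{S\setminus i}$, define

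$$W_{S,i}(\alpha)=\sqrt{a_S}\,\chi_{S\setminus i}(\alpha)\,u_i-\xi_S,$$

where $\chi_{S\setminus i}(\alpha)$ is the value of $\chi_{S\setminus i}$ at that assignment. I construct outcomes through which the units in $S\setminus i$ disclose only the signal for their actual assignment.

**Potential outcomes.** Fix $\delta>0$ and let $[\cdot]$ round to the nearest point of $G=\delta\mathbb Z\cap[-1/\delta,1/\delta]$. Identify the finite set $G$ with a cyclic group. Independently for each $(S,i,\alpha)$, draw one share in $G$ for each $j\in S\setminus i$, uniformly subject to the shares summing to $[W_{S,i}(\alpha)]$ in the group.

For $c\in\{0,1\}$, let $L_j(c)$ list the shares of unit $j$ from those triples that have $\alpha_j=c$. Choose an injection $\iota$ from the possible lists into $[0,\delta)$, and set

$$y_j(1)=[(1-p)u_j/\nu]+\iota(L_j(1)),\qquad y_j(0)=[pu_j/\nu]+\iota(L_j(0)).$$

This defines a finitely supported prior without reference to the realized treatments. The value of $y_j(c)$ modulo $\delta$ determines $L_j(c)$. As $\delta\to0$, we have $\|\phi_j^*-u_j\|_{L^2}\to0$ and $\|\operatorname{Var}(\theta)\|_2\to1/\nu$.

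**Information in a training set.** Fix $i\notin T$. The data $z_T$ contain all shares of a triple $(S,l,\alpha)$ if and only if $S\setminus l\subseteq T$ and $\alpha=d_{S\setminus l}$. For any other triple, the observed shares are independent and uniform given $(d,u,\xi)$.

Let $\mathcal G$ be generated by $d$, by $(u_j)_{j\in T}$, and by the signals $W_{S,l}(d_{S\setminus l})$ with $S\setminus l\subseteq T$. The law of $z_T$ given $(d,u,\xi)$ depends only on these variables. Consequently,

$$\mathrm E[u_i\mid z_T]=\mathrm E\big[\mathrm E[u_i\mid\mathcal G]\,\big|\,z_T\big].\tag{4}$$

**Posterior means.** Define

$$\tilde e_{i,T}=\frac{1}{Q_{i,T}}\Big(u_i+\sum_{\emptyset\ne U\subseteq T}\sqrt{a_{U\cup i}}\,\chi_U\,\xi_{U\cup i}\Big).$$

Then

$$u_i-\tilde e_{i,T}=\frac{1}{Q_{i,T}}\sum_{\emptyset\ne U\subseteq T}\sqrt{a_{U\cup i}}\,\chi_U\,W_{U\cup i,i}(d_U).\tag{5}$$

Given $d$, the variable $\tilde e_{i,T}$ is uncorrelated with every generator of $\mathcal G$. This is clear for $u_j$ with $j\in T$. For a signal with $l=i$, the contributions of $u_i$ and $\xi_S$ to the covariance cancel. For a signal with $l\ne i$, the condition $S\setminus l\subseteq T$ implies $i\notin S$, so the signal shares no variable with $\tilde e_{i,T}$.

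By joint Normality given $d$, (5) equals $\mathrm E[u_i\mid\mathcal G]$. Rounding the signals in (5) gives a function of $z_T$ and changes (5) by $o(1)$ in $L^2$. With (4), it follows that $\|e_{i,T}-\tilde e_{i,T}\|_{L^2}\to0$.

**Risk.** Up to an error that vanishes in $L^2$, the sum $F$ therefore equals

$$\sum_i\chi_iu_i\sum_T\frac{w_{i,T}}{Q_{i,T}}+\sum_{|S|\ge2}\sqrt{a_S}\,\chi_S\,\xi_S\sum_{i\in S}\sum_{T\supseteq S\setminus i}\frac{w_{i,T}}{Q_{i,T}}.$$

Its second moment is the expectation in (3). Finally, rescale all outcomes so that the covariance norm is $\varsigma^2$. The squared scale factor tends to $\nu\varsigma^2$, so $r_\pi(w)/V$ tends to the right side of (3). ■

*Proof of Theorem 2.* Given $\theta$, the error $e_{i,T}$ is a function of $(d_j)_{j\in T}$. Expand it in the orthonormal basis $(\chi_U)$ as $e_{i,T}=\sum_{U\subseteq T}\hat e_{i,T}(U)\chi_U$, where $\hat e_{i,T}(\emptyset)=\bar e_{i,T}$. By orthonormality and Cauchy–Schwarz,

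$$\begin{aligned}\mathrm E[F^2\mid\theta,w]&=\sum_{S\ne\emptyset}\Big(\sum_{i\in S}\sum_{T\supseteq S\setminus i}w_{i,T}\,\hat e_{i,T}(S\setminus i)\Big)^2\\&\le\sum_{S\ne\emptyset}\kappa_S(w)\sum_{i\in S}\sum_{T\supseteq S\setminus i}w_{i,T}\,\hat e_{i,T}(S\setminus i)^2.\end{aligned}\tag{6}$$

Write

$$A=\sum_{i,T}\mathrm E[w_{i,T}]\,\mathrm E[\bar e_{i,T}^2],\qquad B=\sum_{i,T}\mathrm E[w_{i,T}]\,\mathrm E[(e_{i,T}-\bar e_{i,T})^2].$$

Since $\kappa_S=1$ for singletons, (6) gives $\mathrm E[F^2]\le A+\kappa(w)B$. By Lemma 1, this is at most $\Psi(\kappa(w))\sum_i\operatorname{Var}(\phi_i^*)$, which proves the bound on $\Lambda$. In particular, (3.) implies (2.), and (2.) implies (1.) because $1\le M\le\Lambda$.

Now suppose that $\kappa_S>2$ for some $S$. In Lemma 2, set $a_S=a$ and all other coefficients to zero. Let $q_i=\sum_{T\supseteq S\setminus i}w_{i,T}$ for $i\in S$, so that $\sum_{i\in S}q_i=\kappa_S$.

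As $a\to0$, the sum $\sum_Tw_{i,T}/Q_{i,T}$ equals $1-aq_i\chi_{S\setminus i}^2+O(a^2)$ for $i\in S$, and equals one for $i\notin S$. Since $\mathrm E[\chi_S^2]=1$, the bound (3) becomes

$$M(w)\ge1+\frac an\,\kappa_S(\kappa_S-2)+O(a^2).$$

This exceeds one for small $a>0$, so (1.) implies (3.). □

*Proof of Corollary 1.* With one training set per unit, $\kappa_S$ counts the members of $S$ that train on all its other members. If there are three of them, they train on each other. Conversely, three units that train on each other form a set with $\kappa_S=3$.

In the second part, a set with $|S|\ge2$ has $\kappa_S$ equal to $\lambda$ times the number of folds that contain exactly one of its members. Thus $\kappa=\max\{1,\lambda K\}$. □

*Proof of Corollary 2.* The estimator is affine in $w$. By Jensen's inequality, replacing a random plan by its mean does not increase risk, and it leaves $\bar t$ unchanged. We may therefore take the plan to be fixed.

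Summing $\kappa_S\le2$ over all sets of size four gives

$$\frac1n\sum_{i,T}w_{i,T}\binom{|T|}3\le\frac2n\binom n4=\frac12\binom{n-1}3.$$

Now $6\binom t3\ge(t-2)_+^3$ and $6\binom{n-1}3\le(n-2)^3$. Convexity yields $(\bar t-2)_+^3\le(n-2)^3/2$, which is the claimed bound.

If units are included independently with probability $q=2^{-1/3}$, a set of size $k$ has $\kappa_S=kq^{k-1}$. The ratio of consecutive terms is $q(k+1)/k$, which exceeds one exactly for $k\le3$. Hence $\kappa=4q^3=2$. □

The last three proofs use the identity

$$\max_{b\ge0}\frac{1+\kappa b}{(1+b)^2}=\Psi(\kappa),\tag{7}$$

where the maximum is attained at $b=(\kappa-2)_+/\kappa$.

*Proof of Theorem 3.* The overlap is $K$, so Theorem 2 gives the upper bound. For the lower bound, let the folds $I_1,\dots,I_K$ have size $f=n/K$. Set $a_S=b/f^{K-1}$ if $S$ contains exactly one unit from each fold, and $a_S=0$ otherwise.

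Write $X_k=\frac1f\sum_{j\in I_k}\chi_j^2$. For a unit in fold $k$ and its training set, $Q_{i,T}$ equals $Q_k=1+b\prod_{l\ne k}X_l$. Then (3) reads

$$M(w)\ge\frac1K\mathrm E\Bigg[\sum_k\frac{X_k}{Q_k^2}+b\Big(\prod_kX_k\Big)\Big(\sum_k\frac1{Q_k}\Big)^2\Bigg].$$

If $p=\frac12$, every $X_k$ equals one and the right side is $(1+Kb)/(1+b)^2$. For general $p$, the $X_k$ are bounded and tend to one in probability, so this value is the limit. Now apply (7). □

*Proof of Proposition 1.* The upper bound follows from Theorem 2. For the lower bound, I use two standard facts about centered, jointly Gaussian variables:

- $\mathrm E[X\mid Y]$ is $L^2$-continuous in $Y$ at any $Y$ with nonsingular covariance.
- If $Z$ is standard Normal and independent of $(X,Y)$, and $C$ is a matrix, then $\mathrm E[X\mid Y+tCZ]$ converges in $L^2$ as $t\to\infty$. The limit conditions only on those linear combinations of the observations from which $Z$ cancels.

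**Construction.** Pick one unit in each fold and number these units $1,\dots,K$ by their folds. Give them outcomes $y_j(1)=u_j+\zeta_j$ and $y_j(0)=u_j-\zeta_j$, where the $u_j$, the $\zeta_j$, and a further variable $\xi$ are independent standard Normal. Then $\phi_j^*=u_j$ and $y_j=u_j+\chi_j\zeta_j$.

Fix $b>0$. For each $i\le K$, list the other chosen units as $j_1,\dots,j_{K-1}$. Set $x_0^i=\xi$ and $x_{K-1}^i=\sqrt b\,u_i$, and draw $x_1^i,\dots,x_{K-2}^i$ independently from $\mathcal N(0,t^2)$. The messages for unit $i$ are the $2(K-1)$ variables

$$u_{j_l}-\gamma x_l^i,\qquad \zeta_{j_l}+\gamma x_{l-1}^i,\qquad l=1,\dots,K-1.$$

Split each such message $m$ into shares $m/(K-1)+\Omega(g_k-\bar g)$, one for each fold $k\ne i$. Here the $g_k$ are fresh standard Normal variables with average $\bar g$. Store each share $h$ in a separate unit of its fold, with $y(1)=h$ and $y(0)=-h$.

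This takes $2(K-1)^2$ further units per fold. Give any remaining units zero outcomes. All units other than the $K$ chosen ones have $\phi^*=0$, so they contribute to neither $F$ nor $r_\pi^0$.

**Limits.** Condition on $d$ and consider the prediction for unit $i$. First let $\Omega\to\infty$. Every message for another unit lacks its share in fold $i$, so only the messages for $i$ and the outcomes $y_{j_l}$ remain. For $\gamma>0$, these are linearly equivalent to the messages together with the differences $x_l^i-\chi_{j_l}x_{l-1}^i$.

Next let $\gamma\to0$. The messages converge to $(u_{j_l},\zeta_{j_l})_l$, which is independent of $u_i$ and of the differences, and the joint limit is nonsingular. Only the differences remain.

Finally let $t\to\infty$. Up to scale, the only combination of the differences that is free of the intermediate variables is $\sqrt b\,u_i-\chi_{[K]\setminus i}\,\xi$. The prediction error therefore converges to $(u_i+\sqrt b\,\chi_{[K]\setminus i}\,\xi)/(1+b)$. It follows that $r_\pi(w)/r_\pi^0\to(1+Kb)/(1+b)^2$, and (7) completes the proof. □

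*Proof of Theorem 4.* For one random partition, let $T_i$ be the training set of unit $i$, and let $N_S$ count the folds that contain exactly one member of $S$. The realized plan has $\kappa_S=N_S$. For $|S|=k\ge2$ and $i\in S$, on the event $S\setminus i\subseteq T_i$,

$$\mathrm E[N_S\mid T_i]=1+(k-1)\Big(1-\frac1{K-1}\Big)^{k-2}.\tag{8}$$

This holds because the units in $T_i$ fall independently and uniformly into the other $K-1$ folds. Unconditionally, $\mathrm E[N_S]=k(1-1/K)^{k-1}$.

For an integer $L\ge1$, the sequence $m(1-1/L)^{m-1}$ is maximized at $m=L$. Both expectations are therefore largest at $k=K$, where they equal $c_K(1)$ and $c_K(\infty)$, respectively.

**Upper bound.** Let $F_1$ be the sum $F$ for one partition, and $\bar F$ its average over partitions. Averaging (6) over the partition and using (8) gives $\mathrm E[F_1^2]\le A+c_K(1)B$. Applying (6) to the mean plan gives $\mathrm E[\bar F^2]\le A+c_K(\infty)B$, with the same $A$ and $B$. The partitions are independent given $(\theta,d)$, so

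$$\mathrm E[F^2]=\frac1R\mathrm E[F_1^2]+\Big(1-\frac1R\Big)\mathrm E[\bar F^2]\le A+c_K(R)B.$$

Lemma 1 yields $\Lambda(w)\le\Psi(c_K(R))$.

**Lower bound.** In Lemma 2, set $a_S=a/\binom{n-1}{K-1}$ for $|S|=K$, and $a_S=0$ otherwise. Let $q=(1-1/K)^{K-1}$. The variables $\chi_j^2\mathbb 1\{j\in T_i\}$ for $j\ne i$ are bounded and iid with mean $1-1/K$. By the law of large numbers for U-statistics, $Q_{i,T_i}\to1+aq$ in probability.

Take $S=\{1,\dots,K\}$ and let $\bar N$ be the average of $N_S$ over the $R$ partitions, with $\bar N=\mathrm E[N_S]$ if $R=\infty$. Since $\binom nKa_S=na/K$, symmetry and bounded convergence in (3) give

$$\liminf_{n\to\infty}M(w)\ge\frac{1+(a/K)\,\mathrm E[\bar N^2]}{(1+aq)^2}.$$

We have $\mathrm E[N_S]=Kq=c_K(\infty)$, and (8) gives $\mathrm E[N_S^2]=Kq\,c_K(1)$. Hence $\mathrm E[\bar N^2]=Kq\,c_K(R)$. With $b=aq$, the identity (7) shows that the lower bound matches the upper bound.

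**Threshold.** It remains to determine when $c_K(R)\le2$. For $K=2,3,4$, the pairs $(c_K(1),c_K(\infty))$ are $(2,1)$, $(2,\frac43)$, and $(\frac73,\frac{27}{16})$. The condition thus always holds for $K\le3$, and holds for $K=4$ exactly when $R\ge\frac{31}{15}$.

For $K\ge5$, Jensen's inequality gives $c_K(1)\ge c_K(\infty)$, so that

$$c_K(R)\ge c_K(\infty)\ge4\Big(1-\frac1K\Big)^3\ge4\Big(\frac45\Big)^3>2.\qquad\square$$
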